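# Row Extraction on Block Krylov Matrices with Equispaced Spectrum: The Exact Exponent and a Logarithmic Block Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized QR-CholeskyQR computes its preconditioner from $l$ random rows of an $m\times n$ matrix. It has been expected to behave like a Gaussian sketch once $l/n$ exceeds one. We determine how far this holds for block Krylov matrices of depth $k$ and block size $b$, generated by the diagonal matrix of $m$th roots of unity and a Gaussian starting block. Let $k\to\infty$, $l/n\to c>1$ and $m/n^2\to\infty$. In exact arithmetic and with probability tending to one, the preconditioned condition number lies between constant multiples of $k^{(\beta(c)-\varepsilon)/b}$ and $k^{(\beta(c)+\varepsilon)/b}$, for every fixed $\varepsilon>0$. The exponent $\beta(c)$ is explicit and $b$ is unrestricted. Thus the condition number stays bounded exactly when $b=\Omega(\log k)$. Reweighting the rows cannot lower the exponent, and the Gaussian bound holds when $b/\log k\to\infty$.

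## 1. Introduction

Block Krylov methods repeatedly need the QR decomposition of a tall-and-skinny $m\times n$ matrix $A$. CholeskyQR is attractive for this task because it needs little communication, but its loss of orthogonality grows like $\operatorname{cond}(A)^2$ [19]. Fan, Guo and Lin [7] therefore apply it to $X=AR_1^{-1}$, where $R_1$ is the triangular factor of $l$ randomly extracted rows of $A$.

Their guarantees for row extraction need $l$ of order at least $n\log n$. For a Gaussian sketch, they show that any fixed sampling rate $c=l/n>1$ gives
$$\operatorname{cond}(X)\le \frac{3+c^{-1/2}}{1-c^{-1/2}}\tag{1.1}$$
with high probability. They expect this bound to describe row extraction as well, attribute the exceptions to high coherence, and recommend rates between 1.5 and 2. Their test matrices have a random column space, while their motivation includes Krylov and block methods.

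In this paper, we study a family of block Krylov matrices with $n=bk$ columns. It connects a random column space ($k=1$) to a Vandermonde matrix ($b=1$). The generating matrix is diagonal with equispaced eigenvalues on the unit circle, the starting block is Gaussian, and $m\gg n^2$. For a fixed rate $c>1$, we prove that, with probability tending to one as $k\to\infty$,
$$C^{-1}k^{(\beta(c)-\varepsilon)/b}\le\operatorname{cond}(X)\le C\,k^{(\beta(c)+\varepsilon)/b}.\tag{1.2}$$
Here $C$ depends only on $c$ and $\varepsilon$, and $\beta(c)$ is defined by
$$\frac2\pi\int_0^\infty \frac{e^{-s/\beta(c)}}{\cosh s}\,ds=\frac1c .\tag{1.3}$$

This has three consequences for the family. First, (1.1) fails for row extraction at every fixed rate when $b=o(\log k)$. Second, the size of the failure is determined, which matters because CholeskyQR tolerates a moderately large condition number. Third, the exponent cannot be improved by row weights, or by another starting block that keeps $\operatorname{cond}(A)$ bounded. We also prove that (1.1) does hold when $b/\log k\to\infty$.

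Section 2 reviews earlier work and defines the matrices. Section 3 contains the theorems and their proofs. Section 4 applies them to the choice of sampling rate.

## 2. Randomized CholeskyQR and block Krylov matrices

### 2.1. Review of existing results

We consider the following algorithm from [7], in exact arithmetic. The condition number is taken to be infinite if $A_1$ is rank deficient.

**Algorithm 2.1** (rQR-CholeskyQR).

1. Form $A_1$ from $l$ independently drawn rows of $A$.
2. Compute the triangular factor $R_1$ of $A_1$, and set $X=AR_1^{-1}$.
3. Compute $[Q,R_2]=\texttt{CholeskyQR}(X)$, and set $R=R_2R_1$.

Let $\theta(Q)\ge n/m$ be the largest squared row norm of $Q$. Theorems 3.3 and 3.4 of [7] bound $\operatorname{cond}(X)$ when $l\gtrsim m\theta(Q)\log n$ for uniform sampling, and when $l\gtrsim n\log n$ for leverage score sampling. Later analyses [2, 8, 11] assume a subspace embedding or mix the rows before sampling.

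For $b=1$, our $A_1$ is a random Vandermonde matrix with scaled rows. Without the scaling, order $n\log n$ rows give a bounded condition number [4]. Nordio, Chiasserini and Viterbo [13] observed a power law for the small eigenvalues at fixed rates in simulations. Tucci and Whiting [18] showed that the least singular value in the square case is at most $n e^{-\Omega(\sqrt n)}$. Exponential rates for Fourier submatrices and Vandermonde matrices are studied in [16].

For general $b$, lower bounds on the least singular value of random block Krylov matrices appear in [5, 12, 14]. They allow general separated spectra, but are exponentially small in the depth. The inequalities of Bandeira, Boedihardjo and van Handel [3] apply to our matrices conditionally on the chosen row indices, and become effective when $b\gg\log^3n$. None of these results gives (1.2).

### 2.2. The matrices

Let $Z=\operatorname{diag}(e^{2\pi\mathrm ij/m})_{j=1}^m$, let $B$ be an $m\times b$ matrix, and set
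$$A=[B,\ ZB,\ \dots,\ Z^{k-1}B],\qquad n=bk .$$
Throughout, $b\ge1$, $l$ and $m$ may depend on $k$, and
$$k\to\infty,\qquad l/n\to c\in(1,\infty),\qquad m/n^2\to\infty .\tag{2.1}$$
We write *w.h.p.* for "with probability tending to one".

Since $\operatorname{cond}(R_1)=\operatorname{cond}(A_1)$, we have
$$\operatorname{cond}(A_1)/\operatorname{cond}(A)\le\operatorname{cond}(X)\le\operatorname{cond}(A_1)\operatorname{cond}(A).\tag{2.2}$$
Call $B$ *Gaussian* if its entries are independent real $N(0,1)$ variables. In that case $\mathbb E\|A^*A/m-I\|_F^2\le2n^2/m$, so $\operatorname{cond}(A)\to1$ in probability and it suffices to study $A_1$.

The good conditioning of $A$ is only a normalization. By [7, Proposition 3.1], $\operatorname{cond}(X)$ is unchanged when $A$ is multiplied on the right by any invertible matrix. Unimodular row factors do not change it either. For real $B$, our results therefore also hold for the real matrix with column blocks
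$$\operatorname{diag}\big(\cos^{k-1-s}(\pi j/m)\sin^s(\pi j/m)\big)_{j=1}^m\,B,\qquad 0\le s<k .$$

### 2.3. Strategies for choosing the rows

Let $\mathcal P_d$ be the space of polynomials of degree less than $d$ with coefficients in $\mathbb C^b$. Up to a unitary identification of its domain, $A_1$ is the map
$$f\in\mathcal P_k\longmapsto \big(g_i^Tf(z_i)\big)_{i=1}^l,\qquad z_i=e^{2\pi\mathrm ix_i/k}.\tag{2.3}$$
Here $\|f\|$ is the Euclidean norm of the coefficients, $g_i^T$ is a row of $B$, and the *nodes* $x_i\in\mathbb R/k\mathbb Z$ are independent and identically distributed. Row weights can be absorbed into $g_i$. We use only one property of the node distribution.

**(U)** For each fixed $\ell_0>0$, every interval of length $\ell\ge\ell_0$ has probability $(1+o(1))\ell/k$, uniformly over such intervals.

*Equal probabilities.* Property (U) holds because $m/k\to\infty$. No row is drawn twice w.h.p. For Gaussian $B$, we may thus take the $g_i$ to be independent standard Gaussian vectors, independent of the nodes.

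*Leverage scores.* For Gaussian $B$, row $j$ is drawn with probability $(1+o(1))\|B(j,:)\|^2/(bm)$. Apply Chebyshev's inequality on a partition into $O(k)$ short intervals. The total failure probability is $O(k^2/(bm))$, so (U) again holds, in probability over $B$.

### 2.4. Notation

Let $\mathbb T$ be the unit circle and $\mu$ its normalized arc length. Densities are taken with respect to $\mu$. Put
$$U^\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta),\qquad H_c(y)=y\log\frac yc-y+c,\qquad \psi(\lambda)=\frac2\pi\int_0^\infty\frac{e^{-\lambda s}}{\cosh s}\,ds .$$
We write $\operatorname{osc}$ for the maximum minus the minimum. The function $\psi$ decreases from 1 to 0, and $\psi(1/\beta(c))=1/c$. Hence $\beta$ is continuous and strictly decreasing.

Besides the scalar Chernoff bounds, we use two standard estimates. A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+s$, except with probability $e^{-s^2/2}$. Also $\mathbb P[\chi^2_q\le x]\le(ex/q)^{q/2}$ for $x\le q$.

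## 3. Theoretical analysis

### 3.1. The lower bound

We begin with a deterministic inequality. It says that a local shortage of nodes forces a large condition number, whatever the vectors $g_i$ are. The factor $b$ is the rank of a perturbation.

**Proposition 3.1.** *Let $k\ge2$ and $\alpha>0$, and put*
$$G(e^{\mathrm i\phi})=\operatorname{arccosh}\max\{1,\ \alpha/|\tan(\phi/2)|\}.$$
*Let $\widehat G(z)$ be the Poisson integral of $G$ at $(1-1/k)z$. For all nodes, all $g_i\in\mathbb C^b$ and all $\zeta_0\in\mathbb T$,*
$$n\operatorname{arcsinh}\alpha-\sum_{i=1}^l\widehat G(z_i/\zeta_0)\le b\log\big(2+8k\alpha\operatorname{cond}(A_1)\big).\tag{3.1}$$

*Proof.* We may assume that $A_1$ has full column rank. Rotating the nodes preserves its singular values, so we take $\zeta_0=1$. Let $v\ne w$ have modulus $r_0=1-1/k$, and set $D=\operatorname{diag}((z_i-v)/(z_i-w))$.

Define
$$\Lambda f=f+(w-v)\frac{f-f(w)}{z-w}.$$
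Since $\Lambda-I$ lowers the degree, $\det\Lambda=1$ on $\mathcal P_k$. Also $(\Lambda f)(v)=f(w)$. It follows that $DA_1=(A_1+E)\Lambda$, where
$$Ef=(w-v)\Big(\frac{g_i^Tf(v)}{z_i-w}\Big)_{i=1}^l,\qquad \operatorname{rank}E\le b .$$
On $\mathbb T$ we have
$$\frac1{z-w}=\sum_{j\ge0}w^{jk}z^{-(j+1)k}\sum_{s<k}w^sz^{k-1-s}.$$
The inner polynomial has coefficient norm at most $\sqrt k$. Moreover $\|f(v)\|\le\sqrt k\|f\|$ and $\sum_jr_0^{jk}\le2$. Thus $\|E\|\le2k|w-v|\|A_1\|$.

The matrix $A_1R_1^{-1}$ has orthonormal columns, so at most $b$ singular values of $(A_1+E)R_1^{-1}$ exceed one. Therefore
$$\frac12\log\frac{\det(A_1^*D^*DA_1)}{\det(A_1^*A_1)}\le b\log\big(1+2k|w-v|\operatorname{cond}(A_1)\big).\tag{3.2}$$
By Cauchy–Binet, the determinant ratio is an average of $\prod_{i\in S}|D_{ii}|^2$ over sets $S$ of size $n$, with weights independent of $D$. By Jensen's inequality, the left side of (3.2) is at least $\sum_i\tau_i\log|D_{ii}|$. Here the inclusion probabilities $\tau_i$ satisfy $0\le\tau_i\le1$ and $\sum_i\tau_i=n$.

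Let $\Theta$ be uniform on $[0,\pi]$, and put $\zeta=\exp(2\mathrm i\arctan(\alpha/\cos\Theta))$. For $z=e^{\mathrm i\phi}$,
$$\frac{|z-\zeta|}{|z-1|}=\frac{|\cos\Theta-\alpha/\tan(\phi/2)|}{|\cos\Theta-\mathrm i\alpha|}.$$
Recall that $\mathbb E\log|y-\cos\Theta|=\log(\max_\pm|y\pm\sqrt{y^2-1}|/2)$. This gives
$$G(z)=\operatorname{arcsinh}\alpha+\mathbb E\log|z-\zeta|-\log|z-1| .$$
Take $v=r_0$ and $w=r_0\zeta$. Since $|r_0z-\zeta|=|z-r_0\zeta|$ on $\mathbb T$, we obtain
$$\mathbb E\log|D_{ii}|=\operatorname{arcsinh}\alpha-\widehat G(z_i).$$
Now average (3.2) over $\Theta$. On the left use $\widehat G\ge0$. On the right use $|w-v|\le2\alpha/|\cos\Theta|$ and $\mathbb E\log(1/|\cos\Theta|)=\log2$. ∎

**Theorem 3.2 (Arbitrary Block Case).** *Assume (2.1) and (U). For each $\varepsilon>0$ there is $C=C(c,\varepsilon)$ such that, w.h.p., simultaneously for all $g_1,\dots,g_l\in\mathbb C^b$,*
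$$\operatorname{cond}(A_1)\ge C^{-1}k^{(\beta(c)-\varepsilon)/b}.$$

*Proof.* Fix $0<\beta_1<\beta(c)$ and $\eta\in(0,1)$. Choose $c'>c$ with $\beta(c')>\beta_1$. Put
$$\lambda=1/\beta(c'),\qquad \Gamma(u)=\operatorname{arccosh}\max\{1,1/|u|\},\qquad \rho=c'e^{-\lambda\Gamma}.$$
The set $\{\Gamma>s\}$ has length $2/\cosh s$. Hence $\int\Gamma=\pi$ and $c'\int(1-e^{-\lambda\Gamma})=c'\pi\lambda\psi(\lambda)=\pi\lambda$. Consequently
$$\pi-\int\Gamma\rho=\beta(c')\int H_{c'}(\rho)>0 .$$
Approximate $\rho$ by a step function. We obtain a finite partition of $[-2,2)$ into intervals $J_a$, and values $\rho_a\in[0,c']$ that vanish on a neighborhood of zero, such that
$$\pi-\sum_{\rho_a>0}|J_a|\rho_a\sup_{J_a}\Gamma>\beta_1I_1,\qquad I_1:=\sum_a|J_a|H_{c'}(\rho_a)>0 .\tag{3.3}$$

Set $M=(1-\eta)\log k/(bI_1)$, and let $M_0$ be a large constant. If $M<M_0$, then $k^{1/b}$ is bounded and the claim is trivial. Assume $M\ge M_0$.

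W.h.p. the nodes are contained in a sample whose size is Poisson with mean $(c+c')n/2$. Call $x_0$ *sparse* if each interval $x_0+MJ_a$ contains at most $\rho_abM|J_a|$ points of this sample. By (U), these counts are independent Poisson variables with means at most $c'bM|J_a|$. Stirling's formula shows that $x_0$ is sparse with probability at least
$$e^{-bMI_1(1+o(1))}=k^{-1+\eta-o(1)}.$$
There are $\lfloor k/(4M)\rfloor=k^{1-o(1)}$ disjoint windows, so a sparse $x_0$ exists w.h.p. Since $bM\asymp\log k$, w.h.p. every interval of length $M$ also contains at most $CbM$ nodes.

Apply (3.1) with $\alpha=\tan(\pi M/k)$ and $\zeta_0=e^{2\pi\mathrm ix_0/k}$. Then $n\operatorname{arcsinh}\alpha=(\pi+o(1))bM$. At distance $y\ge2M$ from $x_0$, the Poisson kernel gives $\widehat G\le CM/y^2$. All such nodes together contribute at most $Cb$.

In the variable $u=(x-x_0)/M$, the Poisson kernel is an approximate identity of width $O(1/M)$. Thus $\widehat G(e^{2\pi\mathrm iMu/k})\to\Gamma(u)$ locally uniformly in $u\ne0$, as $M\to\infty$ and $M/k\to0$. By (3.3), the left side of (3.1) is at least $\beta_1I_1bM$ when $M_0$ and $k$ are large. Since $k\alpha\le4M$, enlarging $M_0$ if necessary gives
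$$\operatorname{cond}(A_1)\ge\frac{e^{\beta_1I_1M}}{34M}\ge k^{(1-\eta)^2\beta_1/b}.$$
Take $\beta_1$ close to $\beta(c)$ and $\eta$ small. ∎

**Remark 3.3.** This lower bound does not come from coherence. If $B$ has independent random signs, then $\operatorname{cond}(A)\to1$ and $m\theta(Q)=(1+o(1))n$ in probability. The coherence is asymptotically the smallest possible, and Theorem 3.2 still applies.

### 3.2. Two tools for the upper bound

The first tool shows that the shortage used above is the most harmful one for its probability. Densities constrained from above enter the theory of discrete polynomials through Rakhmanov [15]. The duality we use is in the spirit of Koosis [10], and the passage to a strip follows Davis's method for conjugate functions [6].

**Proposition 3.4.** *Let $c>1$ and $\beta'>\beta(c)$. There is $I_0>0$ with the following property. If $\rho\ge0$ is bounded on $\mathbb T$ and $I=\int H_c(\rho)\,d\mu\le I_0$, then some probability density $\nu\le\rho$ satisfies $\operatorname{osc}_{\mathbb T}U^\nu\le\beta'I$.*

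*Proof.* Let $\omega,\omega'$ be probability measures on $\mathbb T$, let $\kappa\ge0$, and put $G=\kappa+U^\omega-U^{\omega'}$. We first show that
$$\int(1-e^{-\lambda G_+})\,d\mu\ge\psi(\lambda)(1-e^{-\lambda\kappa})\qquad(\lambda>0).\tag{3.4}$$

In the unit disc, let
$$F(z)=\kappa+\iint\log\frac{1-\bar\zeta z}{1-\bar\zeta'z}\,d\omega(\zeta)\,d\omega'(\zeta').$$
Each fraction maps the disc into an open half-plane bounded by a line through zero. Hence $\operatorname{Im}F$ lies in an open interval of length $\pi$. After adding an imaginary constant, $F$ maps into the strip $|\operatorname{Im}w|<\pi/2$.

Let $\varphi(x)=\operatorname{sgn}(x)(1-e^{-\lambda|x|})$. Let $\Phi$ be the bounded harmonic function on the strip with boundary values $\varphi(\operatorname{Re}w)$. Then $\Phi(x+\mathrm i\vartheta)=\mathbb E\varphi(x+Y_\vartheta)$ for a symmetric random variable $Y_\vartheta$. Mapping the strip to a half-plane by $e^w$ gives
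$$\mathbb P[|Y_\vartheta|\le s]=\frac2\pi\arctan\frac{\sinh s}{\cos\vartheta}.$$
This is smallest at $\vartheta=0$, so $\mathbb Ee^{-\lambda|Y_\vartheta|}\ge\psi(\lambda)$. For $x\ge0$ it follows that
$$\partial_x\Phi=\lambda\,\mathbb Ee^{-\lambda|x+Y_\vartheta|}\ge\lambda e^{-\lambda x}\psi(\lambda).$$
Since $\Phi$ is odd in $x$, we get $\Phi(F(0))\ge\psi(\lambda)(1-e^{-\lambda\kappa})$.

For $x,y\ge0$ we have $\varphi(x+y)+\varphi(x-y)\le2\varphi(x)$. This follows from concavity if $y\le x$, and from subadditivity if $y>x$. With oddness, it gives $\Phi(w)\le1-e^{-\lambda(\operatorname{Re}w)_+}$ on the whole strip. Apply the mean value property to $\Phi\circ F$ on circles of radius tending to one. On these circles $\operatorname{Re}F\to G$ in $L^1$, which proves (3.4).

Now put $\lambda_0=1/\beta'$, so that $c\psi(\lambda_0)>1$. Choose $a,\delta>0$ with
$$c\psi(\lambda_0)(1-e^{-x})\ge(1+\delta)x\qquad(0\le x\le a).$$
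Set $I_0=\min\{\delta a,H_c(1)/2\}$. Jensen's inequality gives $\int\rho\,d\mu>1$, so probability densities $\nu\le\rho$ exist.

These densities form a weak-* compact convex set, as do the pairs $(\omega,\omega')$. The pairing $\int U^\nu d(\omega'-\omega)$ is affine and continuous in each variable. Sion's minimax theorem [17] therefore gives
$$\min_\nu\operatorname{osc}U^\nu=\max_{\omega,\omega'}\min_\nu\int V\nu\,d\mu,\qquad V=U^{\omega'}-U^\omega .$$
For a suitable level $\kappa$, an inner minimizer equals $\rho$ on $\{V<\kappa\}$ and vanishes on $\{V>\kappa\}$. Its value is
$$\Delta=\kappa-\int G_+\rho\,d\mu,\qquad G=\kappa-V .$$
If $\kappa\le0$, then $\Delta\le0$. Otherwise let $\lambda=\min\{\lambda_0,a/\kappa\}$. The elementary inequality $H_c(y)+sy\ge c(1-e^{-s})$ and (3.4) give
$$\lambda\Delta\le I+\lambda\kappa-c\psi(\lambda)(1-e^{-\lambda\kappa})\le I-\delta\lambda\kappa .$$
If $\lambda=\lambda_0$, then $\Delta\le\beta'I$. If not, then $\lambda\kappa=a$ and $\Delta\le0$. ∎

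The second tool handles the blocks. Each row sees only one direction of $f(z_i)$, so one might fear that the whole loss in (3.1) falls on a single direction. We show that $b$ Gaussian rows at neighboring nodes are worth one evaluation of the full vector, up to a subexponential factor independent of $b$.

**Proposition 3.5.** *Fix $\delta\in(0,1)$. Let $d\ge d_0(\delta)$, $r=\lceil d^{3/4}\rceil$, $N=d+r$ and $b\ge1$. Let $\nu\le1/\delta$ be a probability density, and partition $\mathbb T$ into arcs $J_1,\dots,J_N$ of $\nu$-mass $1/N$. Suppose that points $z_{js}\in\mathbb T$, for $j\le N$ and $s\le b$, satisfy*
$$\operatorname{dist}(z_{js},J_j)\le\frac1{\delta N},\qquad |z_{js}-z_{j's'}|\ge\frac\delta N\quad(j\ne j').$$
*Let $g_{js}\in\mathbb R^b$ be independent standard Gaussian vectors. With probability at least $1-e^{-bd}$, every $f\in\mathcal P_d$ satisfies*
$$\max_{\mathbb T}\|f(z)\|\le\exp\big(N\operatorname{osc}U^\nu+d^{4/5}\big)\Big(\frac1b\sum_{j,s}|g_{js}^Tf(z_{js})|^2\Big)^{1/2}.$$

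*Proof.* Constants $C$ depend only on $\delta$. We write $\lesssim$ for inequality up to a factor $e^{Cr\log d}$. Put $\epsilon=e^{-d^{4/5}}$, so that such a factor is $\epsilon^{-o(1)}$ as $d\to\infty$. Define
$$w=e^{NU^\nu},\qquad \|f\|_w=\max_{\mathbb T}\frac{\|f(z)\|}{w(z)},\qquad Wf=\Big(\frac{g_{js}^Tf(z_{js})}{\sqrt b\,w(z_{js})}\Big)_{j,s}.$$
It suffices to prove $\|Wf\|\ge\epsilon\|f\|_w$.

*Step 1: interpolation.* Let $S\subset\{1,\dots,N\}$ have size $d$. Let $\nu_S$ be the restriction of $N\nu$ to $\bigcup_{j\in S}J_j$, and put $w_S=e^{U^{\nu_S}}$. Each omitted arc has mass one and density at most $N/\delta$, so its potential is $O(\log d)$. Hence $w\lesssim w_S\lesssim w$.

A *transversal* of $S$ is a choice of $y_j\in\{z_{j1},\dots,z_{jb}\}$ for each $j\in S$. For $z\in\mathbb T$, the function $\ell_z(\zeta)=\log\max\{|z-\zeta|,\delta/N\}$ has size and total variation $O(\log d)$. Each $J_j$ has $\mu$-measure at least $\delta/N$. The $1/(\delta N)$-neighborhoods of these arcs therefore have bounded overlap. Summing the oscillations of $\ell_z$ over these neighborhoods gives
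$$\sum_{j\in S}\ell_z(y_j)=\int\ell_z\,d\nu_S+O(\log d)=\log w_S(z)+O(\log d).$$
The second equality uses the density bound.

Thus $p_j(z)=\prod_{i\in S\setminus\{j\}}(z-y_i)$ satisfies $|p_j|\le d^Cw_S$ on $\mathbb T$. By separation, it also satisfies $|p_j(y_j)|\ge d^{-C}w_S(y_j)$. Lagrange interpolation now yields, for scalar or vector polynomials of degree less than $d$,
$$\max_{\mathbb T}\frac{\|f(z)\|}{w_S(z)}\le d^C\max_{j\in S}\frac{\|f(y_j)\|}{w_S(y_j)}.\tag{3.5}$$

*Step 2: square subsystems have few small singular values.* Fix $S$, and use the coordinates $a_j=f(z_{j1})/w_S(z_{j1})\in\mathbb C^b$, $j\in S$. Let $W_S$ be the square matrix of order $bd$ that maps them to
$$\Big(\frac{g_{js}^Tf(z_{js})}{\sqrt b\,w_S(z_{js})}\Big)_{j\in S,\ s\le b}.$$
The $bN\times b$ matrix with rows $g_{js}^T$ has norm at most $4\sqrt{bN}$, except with probability $e^{-2bd}$. By (3.5), $f=\sum_ja_j\phi_j$ with scalar polynomials satisfying $|\phi_j|\le d^Cw_S$. Estimating each term separately gives
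$$\|W_S\|\le d^C,\qquad \|Wf\|\lesssim\|f\|_w .\tag{3.6}$$

The determinant of $W_S$ is linear in each $g_{js}$ with $j\in S$. Hence $\mathbb E|\det W_S|^2$ is the sum of $|\det W_S|^2$ over all substitutions of coordinate vectors for the $g_{js}$. Keep only the $(b!)^d$ substitutions in which, for every $j$, each coordinate vector occurs once.

After permutations, each such matrix is $b^{-1/2}$ times a block diagonal matrix with $b$ blocks. Every block maps the weighted values of a scalar polynomial on one transversal to those on another. By (3.5), its inverse has norm at most $d^C$. Therefore
$$\mathbb E|\det W_S|^2\ge(b!/b^b)^d\,d^{-Cbd}\ge d^{-C'bd}.$$

If $\mathcal Q$ is a nonzero positive semidefinite quadratic form in a standard Gaussian vector, convexity gives
$$\mathbb E(\mathcal Q/\mathbb E\mathcal Q)^{-1/4}\le\mathbb E|N(0,1)|^{-1/2}<2 .$$
Reveal the $bd$ vectors one at a time. Each conditional expectation of $|\det W_S|^2$ is almost surely such a form in the last vector revealed. Hence
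$$\mathbb E\big(|\det W_S|^2/\mathbb E|\det W_S|^2\big)^{-1/4}\le2^{bd}.$$
By Markov's inequality, $|\det W_S|\ge d^{-Cbd}$ except with probability $e^{-2bd}$.

Let $E_S\subset\mathcal P_d$ be spanned by the right singular vectors of $W_S$ with singular values below $e^{-r}$. The determinant bound and (3.6) imply
$$\dim E_S\le Cbd^{1/4}\log d .\tag{3.7}$$
Orthogonal projection in the coordinates $a_j$ also gives, for every $f$, some $f_0\in E_S$ with
$$\|f-f_0\|_w\lesssim\|Wf\| .\tag{3.8}$$

*Step 3: the omitted rows.* Condition on the $g_{js}$ with $j\in S$. They determine $E_S$. If (3.7) holds, choose an $\epsilon$-net $\mathcal N_S$ of the ball of radius 2 in $(E_S,\|\cdot\|_w)$, of size at most $(5/\epsilon)^{2\dim E_S}$. Put $q_0=\lfloor br^2/(2N)\rfloor\asymp b\sqrt d$.

Consider $h\in\mathcal N_S$ such that $\|h(z_{js})\|\ge\epsilon^{1/4}w(z_{js})$ for at least $q_0$ pairs with $j\notin S$. The real or the imaginary part of a complex vector carries at least half of its squared norm. Thus
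$$\mathbb P\big[\|Wh\|\le\epsilon^{3/4}\big]\le\mathbb P\big[\chi^2_{q_0}\le2b\epsilon\big]\le\epsilon^{q_0/2}.$$
By (3.7), $\dim E_S=o(q_0)$ uniformly in $b$. A union bound shows that every such $h$ has $\|Wh\|>\epsilon^{3/4}$, except with probability $\epsilon^{q_0/4}\le e^{-2bd}$.

*Step 4: conclusion.* Choose at most $2N/r$ sets $S$ whose complements cover $\{1,\dots,N\}$. With probability at least $1-e^{-bd}$, Steps 2 and 3 succeed for all of them.

Suppose that $\|f\|_w=1$ and $\|Wf\|\le\epsilon$. For each chosen $S$, (3.8) and (3.6) give $h\in\mathcal N_S$ with $\|f-h\|_w\le\epsilon^{3/4}$ and $\|Wh\|\le\epsilon^{3/4}$. By Step 3, the inequality
$$\|f(z_{js})\|\le2\epsilon^{1/4}w(z_{js})$$
then fails for at most $(2N/r)q_0\le br$ pairs in total. For some $s$, it fails for at most $r$ indices $j$. It therefore holds on a transversal of some set of size $d$. Now (3.5) gives $1\lesssim\epsilon^{1/4}$, which is false for large $d$. ∎

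### 3.3. The upper bound

**Theorem 3.6 (Gaussian Block Case).** *Assume (2.1). Let $B$ be Gaussian and draw the rows with equal probabilities. For each $\varepsilon>0$ there is $C=C(c,\varepsilon)$ such that, w.h.p.,*
$$C^{-1}k^{(\beta(c)-\varepsilon)/b}\le\operatorname{cond}(X)\le C\,k^{(\beta(c)+\varepsilon)/b}.$$
*In particular, $\operatorname{cond}(X)$ is bounded in probability if and only if $\log k=O(b)$.*

*Proof.* By (2.2) and Theorem 3.2, only the upper bound on $\operatorname{cond}(A_1)$ remains. We choose constants in this order: a small $\eta$ with $1/\eta$ an integer, a large $R_0$, a large integer $T$, and a large $L_0$. Put
$$t=(1+2\eta)\log k,\qquad L=L_0+t/b .$$
Let $K\in[R_0L,2R_0L]$ be a multiple of $2T/\eta$. Put $d=(1+\eta)K$ and $N=d+\lceil d^{3/4}\rceil$. Then $N\le(1+2\eta)K$ and $K=O(\log k)$.

*Step 1: thinning.* Divide $\mathbb R/k\mathbb Z$ into cells of length $h=\eta^2$. The *core* of a cell is its central part of length $(1-\eta)h$. W.h.p. our sample contains a sample whose size is Poisson with mean $(1-\eta)cn$. Give each point of the latter an independent uniform label from $\{1,\dots,q\}$, where $q=\lceil\eta b\rceil$.

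Put $p_0=cbh/q\le c\eta$. By (U), a given label occurs in a given core with probability at least
$$1-e^{-(1-\eta)^3p_0}\ge p:=(1-(3+c)\eta)p_0 .$$
These events are independent. Retain one point for each event that occurs, and thin further to make the probability exactly $p$. The retained cell counts $\xi$ are independent $\operatorname{Bin}(q,p)$ variables. This selection does not involve the vectors $g_i$.

Let $\gamma=(1+\eta)(1+2\eta)$, and set $\rho=\xi/(\gamma bh)$ on each cell. Then $\rho\le1/h$, and its mean is $c_1=(1-(3+c)\eta)c/\gamma>1$. Define
$$\beta'=\beta(c_1)+\eta,\qquad \beta_2=(1+2\eta)(\beta'+4\eta)+\eta .$$
Note that $\beta_2\to\beta(c)$ as $\eta\to0$.

*Step 2: a density in each window.* For $j=1,\dots,k$, identify the window $\Omega_j=[j-K/2,j+K/2)$ with $\mathbb T$ through $x\mapsto e^{2\pi\mathrm ix/K}$. Divide it into $T$ equal pieces. On each piece, let $\rho^*$ be the smaller of $c_1$ and the average of $\rho$.

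By the Chernoff bound, the $T$ independent values $Y=(bK/T)H_{c_1}(\rho^*)$ satisfy $\mathbb P[Y\ge y]\le e^{-y}$. Thus $\mathbb Ee^{(1-\eta)Y}\le1/\eta$. For $I=\int H_{c_1}(\rho^*)\,d\mu$ we obtain
$$\mathbb P[bKI>t]\le\eta^{-T}e^{-(1-\eta)t}=o(1/k).$$
So w.h.p. every window has $I\le L/K\le1/R_0$. For large $R_0$, Proposition 3.4 supplies a probability density $\nu^*\le\rho^*$ with $\operatorname{osc}U^{\nu^*}\le\beta'L/K$.

On each piece, let $\nu$ be the multiple of $\rho$ with the same mass as $\nu^*$. Then $\nu\le\rho$, and both $\nu$ and $\nu^*$ are at most $1/h$. Truncate the logarithmic kernel at distance $1/T$ and sum its oscillations over the pieces. For large $T$ this gives
$$\|U^\nu-U^{\nu^*}\|_\infty\le\frac{C\log T}{hT}\le\frac\eta{R_0}.$$
Hence $N\operatorname{osc}U^\nu+d^{4/5}\le\beta_2L$ when $L_0$ is large.

*Step 3: a sampling inequality in each window.* Partition the window cyclically into $N$ half-open arcs of $\nu$-mass $1/N$. Since $\nu\le\rho$, each arc $J$ satisfies
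$$\int_J\frac\xi h\,dx\ge\frac{\gamma bK}N\ge(1+\eta)b\ge b+q-1 .$$
Cells with centers outside $J$ contribute less than $q$ to this integral. The cells with centers in $J$ therefore contain at least $b$ retained points, and we select $b$ of them.

Points selected for different arcs lie in different cores. Proposition 3.5 thus applies with $\delta=\eta^3$, conditionally on the nodes and the selection. Since $ke^{-bd}\to0$, w.h.p. we have
$$\max_x\|F(x)\|\le e^{\beta_2L}\Big(\frac1b\sum_{x_i\in\Omega_j}|g_i^TF(x_i)|^2\Big)^{1/2}\tag{3.9}$$
for all $j$ and all $F(x)=\sum_{0\le s<d}a_se^{2\pi\mathrm isx/K}$ with $a_s\in\mathbb C^b$.

*Step 4: a bound in the other direction.* W.h.p. every interval $J=[j,j+1)$ contains at most $C(b+\log k)\le CbL$ nodes, and the matrix of their vectors $g_i^T$ has squared norm at most $CbL$. For a smooth vector function $F$, write $F(x_i)=F(j)+\int_J\mathbf 1_{s\le x_i}F'(s)\,ds$. Minkowski's inequality gives
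$$\frac1b\sum_{x_i\in J}|g_i^TF(x_i)|^2\le CL\|F\|_{H^1(J)}^2,\tag{3.10}$$
where $\|F\|_{H^1(J)}^2=\int_J(\|F\|^2+\|F'\|^2)$ and $C$ depends only on $c$.

Regard $f\in\mathcal P_k$ as a $k$-periodic function of $x$, normalized by $\int_0^k\|f\|^2=1$. Its frequencies lie in $[0,1)$, so $\int_0^k\|f'\|^2\le4\pi^2$. Put $\mathcal S=b^{-1}\sum_i|g_i^Tf(x_i)|^2$. Summing (3.10) gives $\mathcal S\le CL$.

*Step 5: joining the windows.* Let $M=\lceil(\beta_2+1)L\rceil$ and
$$\chi(x)=e^{\mathrm i\pi\eta x}\Big(\frac{\sin(\pi\eta x/M)}{\pi\eta x/M}\Big)^M .$$
Then $\chi(0)=1$, $|\chi|\le1$, and the frequencies of $\chi$ lie in $[0,\eta]$. Take $R_0$ large enough that $K/4\ge eM/(\pi\eta)$. This ensures
$$|\chi(x)|+|\chi'(x)|\le Ce^{-M}K^2/x^2\qquad(|x|\ge K/4).$$

For $y\in[j,j+1)$, define
$$F_y(x)=\sum_{s\in\mathbb Z}f(x+sK)\,\chi(x+sK-y).$$
This function is $K$-periodic with frequencies in $[0,1+\eta)$, so (3.9) applies to it. On $\Omega_j$, write $F_y(x)=f(x)\chi(x-y)+e_y(x)$. There $|x+sK-y|\ge|s|K/4$ for $s\neq0$. Hence
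$$\|e_y\|_{H^1(\Omega_j)}\le Ce^{-M}u_j,\qquad u_j=\sum_{s\ne0}s^{-2}\|f\|_{H^1(\Omega_j+sK)},\qquad \sum_{j=1}^ku_j^2\le CK .$$
We have $f(y)=F_y(y)-e_y(y)$ and $\|e_y(y)\|\le C\|e_y\|_{H^1(\Omega_j)}$. Using (3.9) for $F_y$ and (3.10) for $e_y$, we obtain
$$\|f(y)\|\le e^{\beta_2L}\Big[\Big(\frac1b\sum_{x_i\in\Omega_j}|g_i^Tf(x_i)|^2\Big)^{1/2}+C\sqrt L\,e^{-M}u_j\Big].$$
Square and integrate over a period. Each node lies in $K$ windows, so
$$1\le2Ke^{2\beta_2L}\mathcal S+CKLe^{-2L}.$$
For large $L_0$, the last term is at most $1/2$. Together with Step 4, this yields
$$\operatorname{cond}(A_1)\le C\sqrt{KL}\,e^{\beta_2L}\le C'k^{(\beta_2+\eta)(1+2\eta)/b}.$$
Taking $\eta$ small completes the proof. ∎

### 3.4. Large blocks

Above the logarithmic threshold, the constant can be made explicit. We use the comparison inequalities of Slepian and Gordon [9] in the following form.

Let $\mathcal X_{v,u}$ and $\mathcal Y_{v,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X_{v,u}\mathcal X_{v',u'}\ge\mathbb E\mathcal Y_{v,u}\mathcal Y_{v',u'}$, with equality when $v=v'$. Then $\max\mathcal X$ is stochastically at most $\max\mathcal Y$, and $\min_v\max_u\mathcal X$ is stochastically at least $\min_v\max_u\mathcal Y$. A blockwise comparison of the kind below also appears in [1].

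**Theorem 3.7 (Large Block Case).** *In the setting of Theorem 3.6, suppose that $b/\log k\to\infty$. For every $\varepsilon>0$, w.h.p.,*
$$\operatorname{cond}(X)\le\frac{\sqrt c+1}{\sqrt c-1}+\varepsilon .$$
*In particular, (1.1) holds w.h.p.*

*Proof.* Multiply each $f$ by $e^{-\mathrm i\pi(k-1)x/k}$. The resulting space is closed under conjugation and the $g_i$ are real, so it suffices to consider real $f$. Normalize $\int_0^k\|f\|^2=1$.

Fix an integer $q\ge4$. For $0\le j<qk$, put $v_j=f(j/q)/\sqrt q$, so that $\sum_j\|v_j\|^2=1$. Let $G_j$ collect the rows $g_i^T$ whose nodes lie in $[j/q,(j+1)/q)$. W.h.p., uniformly in $j$, it has $(1+o(1))cb/q$ rows and satisfies $\|G_j\|^2\le Cb$. As in (3.10), moving the nodes to the left ends of their cells changes the sample vector by at most $C\sqrt{b/q}$. The resulting vector is $\sqrt q\,(G_jv_j)_j$.

Condition on the nodes. For unit vectors $u=(u_j)$, define
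$$\mathcal X_{v,u}=\sum_j\big(u_j^TG_jv_j+\gamma_j\|u_j\|\|v_j\|\big),\qquad \mathcal Y_{v,u}=\sum_j\big(\|v_j\|\xi_j^Tu_j+\|u_j\|h_j^Tv_j\big),$$
with independent standard Gaussian scalars $\gamma_j$ and vectors $\xi_j,h_j$. The difference of their covariances is
$$\sum_j(\|u_j\|\|u'_j\|-u_j^Tu'_j)(\|v_j\|\|v'_j\|-v_j^Tv'_j),$$
so the comparison applies. Since $b\gg\log k$, w.h.p. we have, uniformly in the indices,
$$\gamma_j=o(\sqrt b),\qquad \|\xi_j\|^2=(1+o(1))cb/q,\qquad h_i^Th_j=b\delta_{ij}+o(b).$$

Let $\Pi$ be the orthogonal projector onto the grid values of the scalar functions in our space. Up to a diagonal unitary similarity, $\Pi$ is a Fourier projector onto $k$ consecutive frequencies. Majorize its symbol by a trapezoid with plateau $|s|\le\lceil k/2\rceil$ and sides of width $\lceil k/q\rceil$. This gives $\widetilde\Pi\succeq\Pi$ with diagonal at most $(1+2/q)/q$ for large $k$. Its kernel is a difference of multiples of two Fejér kernels, so its absolute row sums are at most $q+2$. Therefore
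$$\Big|\sum_j\|u_j\|h_j^Tv_j\Big|^2\le\sum_{i,j}\|u_i\|\|u_j\|\widetilde\Pi_{ij}\,h_i^Th_j\le(1+2/q+o(1))\,b/q .$$

By the comparison, w.h.p. every normalized $f$ has a sample vector whose norm, divided by $\sqrt b$, is within $\sqrt{1+2/q}+Cq^{-1/2}+o(1)$ of $\sqrt c$. Take $q$ large and use (2.2). ∎

**Summary.** For this family, row extraction at a fixed rate satisfies the Gaussian bound when $b\gg\log k$. When $b\ll\log k$, we have $\log\operatorname{cond}(X)=(\beta(c)+o(1))(\log k)/b$ in probability. When $b\asymp\log k$, the condition number is bounded, but we have not identified its limit. Other spectra and rounding errors are not treated.

## 4. Application to the choice of sampling rate

Expanding $1/\cosh s$ gives
$$\psi(\lambda)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1+\lambda}.$$
Table 1 lists values obtained from this series. They are asymptotic exponents, not experimental measurements.

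*Table 1. The exponent $\beta(c)$, with decimals rounded.*

| Rate $c$ | 1.2 | 1.5 | 2 | $\pi/(2\log2)$ | $\pi/(4-\pi)$ |
|---|---|---|---|---|---|
| $\beta(c)$ | 5.93 | 2.43 | 1.25 | 1 | 1/2 |

For fixed $b$, the rates recommended in [7] thus give growth between about $k^{1.25/b}$ and $k^{2.43/b}$. These exponents double for $X^*X$, the matrix factored in the CholeskyQR step and in the least squares solver of [7, Section 5.2].

Inverting (1.3) in Theorem 3.6 gives the rate needed for a prescribed tolerance.

**Corollary 4.1.** *In the setting of Theorem 3.6, fix $b$ and $a>0$, and put $c_*=1/\psi(1/(ab))$. If $c>c_*$, then $\operatorname{cond}(X)\le k^a$ w.h.p. If $1<c<c_*$, then $\operatorname{cond}(X)>k^a$ w.h.p. The second statement also holds for leverage score sampling and for every reweighting of the sampled rows.*

*Proof.* We have $\beta(c_*)=ab$, and $\beta$ is strictly decreasing. Apply Theorems 3.6 and 3.2, together with (2.2) and Section 2.3. ∎

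As $ab\to\infty$, we have $c_*-1\sim4\mathcal C/(\pi ab)$, where $\mathcal C$ is Catalan's constant. The required surplus $l-n$ is then about $1.17\,k/a$. It is proportional to the Krylov depth and does not grow with the block size.
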